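# Settling at the Right Level: When Directional Rademacher Complexity Determines the Loss Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant step size, the excess loss of a stochastic optimizer settles at a positive floor. Rana et al. (2026) observed in experiments that the optimizer with smaller directional Rademacher complexity $\mathfrak R$ had the smaller late-training loss. We ask for which optimizers this relation is a theorem. For steepest descent over an update set, with Gaussian gradient noise and a small step size $\eta$, the floor is
$$\tfrac14\,\kappa\,\eta\,\mathfrak R+o(\eta),$$
where $\kappa\ge1$ does not depend on the curvature. For boxes and ellipsoids, $\kappa\le\pi/2$ for every noise covariance. For the spectral update used by Muon on an $n\times n$ layer, we prove that $\kappa=O(n\log n)$ for every covariance, and that $\kappa=\Omega(n)$ for some covariance whenever $n$ is even. Complexity can therefore understate the loss by the width of the layer. Adding a signed batch average as an imaginary part before orthogonalizing preserves the complexity and gives $\kappa\le4$ for every width and covariance.

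## 1 Introduction

Directional Rademacher complexity measures gradient noise along the updates available to an optimizer. Rana et al. (2026) introduced it to bound the loss decrease in one step. Their regression experiments suggest a stronger role: late in training, the ranking of optimizers by complexity agreed with their ranking by loss. Their one-step bounds do not imply this, as they point out.

For SGD there is a simple explanation. Its loss floor is, to first order, one quarter of the expected inner product between the gradient error and the step taken from the same batch. A nonlinear update map can behave differently. It may create fluctuations in directions where the gradient has almost no noise, and then correct them only weakly. Directional complexity barely registers those directions, although they contribute to the loss. We determine how large this effect can be.

We prove four results.

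1. We write the loss floor as $\kappa\eta\mathfrak R/4$ with $\kappa\ge1$ (Theorem 1). For boxes, ellipsoids and all other zonoids, $\kappa\le\pi/2$ (Proposition 3). These are short consequences of classical arguments.

2. For every update set, we bound the fluctuation of the update in each direction by $6\pi\mathfrak R$ times its mean response in that direction (Theorem 2). In dimension $p$ this gives $\kappa\le6\pi p$, which is sharp up to a logarithm.

3. Our main result determines the worst case for spectral updates: $\kappa$ has order $n$, up to one logarithm (Theorem 4). The upper bound uses a trace inequality for partial transposes (Lemma 5).

4. We give a complex spectral update with $\kappa\le4$ for every covariance (Theorem 6).

### 1.1 Related Work

#### 1.1.1 Complexity and Noise Scales

Rana et al. (2026) bound directional complexity for box-shaped and ellipsoidal update sets. Naganuma et al. (2026) use the expected dual norm of the gradient error to choose batch sizes for sign and spectral descent. In our setting that quantity equals $\mathfrak R$. Zhang and Lin (2026) find a width factor in the oracle complexity of spectral-norm optimization under moment assumptions. Their factor affects every gradient-based method, whereas ours disappears when the update map is changed.

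#### 1.1.2 Stationary Behavior

Small-step stationary analysis and the efficiency of nonlinear gradient maps are classical (Polyak and Tsypkin, 1980; Pflug, 1986). Yaida (2019) derives fluctuation–dissipation relations for SGD, and Compagnoni et al. (2025) study stationary laws of sign descent and Adam.

Spectral descent is due to Carlson et al. (2015) and underlies Muon (Jordan et al., 2024). The closest work is Xie (2026), which studies Muon near an optimum under isotropic Gaussian noise. Paquette et al. (2026) and Chen et al. (2026) analyze particular structured noise models. We know of no earlier determination of the worst case over all covariances.

#### 1.1.3 Geometric Tools

Theorem 2 uses a Cheeger-type argument. It resembles the variance bounds for transport potentials on compact domains of Delalande and Mérigot (2023). The fixed point in Lemma 5 is in the spirit of the change of density of Lewis (1978). The analytic ingredient of Theorem 6 is Haagerup's complex uniform convexity of the trace class, published in Davis et al. (1984).

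## 2 Setup and Notation

Let $F:\mathbb R^p\to\mathbb R$ be strongly convex, with Lipschitz gradient and Hessian, and with minimum value $F_*$. We assume that the gradient error $\xi$ of one example is $N(0,\Sigma)$, where $\Sigma\succ0$ is arbitrary and does not depend on $\theta$. A fresh batch of size $B$ then gives
$$h=\nabla F(\theta)+\zeta,\qquad \zeta\sim N(0,S),\qquad S=\Sigma/B.$$

Let $\mathcal U$ be an origin-symmetric convex body, and put $\|x\|_{\mathcal U}=\max_{u\in\mathcal U}\langle u,x\rangle$. Steepest descent over $\mathcal U$ is
$$\theta_{t+1}=\theta_t-\eta\,T(h_t),\qquad T(h)\in\arg\max_{u\in\mathcal U}\langle u,h\rangle .$$
For almost every $h$, the update $T(h)$ is the gradient of $\|\cdot\|_{\mathcal U}$ at $h$. With gradient set $\mathcal H=\mathbb R^p$, the complexity of Rana et al. (2026) is
$$\mathfrak R=\mathbb E\sup_{u\in T(\mathcal H)}\Big|\frac1B\sum_{i=1}^B\varepsilon_i\langle\xi_i,u\rangle\Big|=\mathbb E\|\zeta\|_{\mathcal U}.$$

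Define
$$\Phi(g)=\mathbb E\|g+\zeta\|_{\mathcal U},\qquad J=\nabla^2\Phi(0),\qquad C=\mathbb E\big[T(\zeta)T(\zeta)^\top\big].$$
The mean update at gradient $g$ is $\nabla\Phi(g)$. Thus $J$ is the response to a small gradient, and $C$ is the covariance of the update at the optimum. The *loss ratio* is
$$\kappa=\frac{\operatorname{tr}(J^{-1}C)}{\mathfrak R}.$$
It is unchanged when the noise is rescaled, so it does not depend on $B$.

The letters $K$ and $c$ denote positive constants, absolute unless stated otherwise. Appendix A lists the remaining conventions.

## 3 Complexity and the Loss Floor

### 3.1 The Small-Step Limit

We first show that $\kappa$ converts complexity into loss.

**Theorem 1.** *The matrix $J$ is positive definite and $\kappa\ge1$. From any starting point, as $\eta\to0$,*
$$\limsup_{m\to\infty}\frac1m\sum_{t<m}\mathbb E[F(\theta_t)-F_*]=\frac\kappa4\,\eta\,\mathfrak R+O(\eta^{3/2}).\tag{1}$$
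*The same holds for the lower limit. The constant in the remainder may depend on $F$, $\mathcal U$ and $S$.*

The leading term does not involve $F$. Large complexity therefore always forces a high floor, and the converse requires an upper bound on $\kappa$. The proof is in Appendix B.

### 3.2 A Bound for Every Update Set

An optimizer cannot fluctuate in a direction without also responding to gradients in that direction.

**Theorem 2.** *For every update set and every covariance,*
$$C\preceq6\pi\,\mathfrak R\,J .$$
*In particular, $\kappa\le6\pi p$.*

The dependence on $p$ is necessary up to a logarithm. Take the $\ell_1$ ball, which gives greedy coordinate descent, and take $S=I$. Symmetry and the identity $\mathfrak R=\operatorname{tr}(JS)$ from Appendix B give $C=I/p$ and $J=\mathfrak RI/p$. Hence
$$\kappa=\frac p{\mathfrak R^2}\ge\frac p{2\log(2p)}.$$

### 3.3 Boxes, Ellipsoids and Zonoids

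The set $\mathcal U$ is a *zonoid* if $\|x\|_{\mathcal U}=\int|\langle a,x\rangle|\,d\mu(a)$ for a finite measure $\mu$ on the unit sphere. Boxes give sign descent, ellipsoids give preconditioned normalized SGD, and products of balls give row-wise or layer-wise normalization. All of these are zonoids.

**Proposition 3.** *For every zonoid and every covariance, $1\le\kappa\le\pi/2$. For an axis-aligned box, $\kappa=\pi/2$.*

For two such optimizers with small steps, the one with smaller $\eta\mathfrak R$ has the lower floor whenever the two values differ by a fixed factor greater than $\pi/2$. The constant is the familiar variance ratio of the Gaussian median to the mean. Theorem 2 and Proposition 3 are proved in Appendix C.

## 4 Spectral Updates

Now let the parameters be a real $n\times n$ matrix, and let $\mathcal U$ be the unit ball of the operator norm. Then $\|\cdot\|_{\mathcal U}$ is the nuclear norm $\|\cdot\|_1$, and $T(h)$ is the orthogonal polar factor of $h$. This is Muon with exact orthogonalization and no momentum.

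### 4.1 The Worst-Case Loss Ratio

For a standard Gaussian matrix $Z$, symmetry and the quarter-circle law give $\kappa=n^3/(\mathbb E\|Z\|_1)^2\to9\pi^2/64$. Theorem 2 only gives $\kappa=O(n^2)$ in general. The worst case lies between these orders.

**Theorem 4.** *For the spectral update on $n\times n$ matrices:*

*(a) Every covariance satisfies $\kappa\le Kn\log(2n)$.*

*(b) For every even $n$, some covariance with condition number polynomial in $n$ satisfies $\kappa\ge cn$.*

Complexity can therefore rank two optimizers in the wrong order by an unbounded margin. Under the noise in (b), choose small step sizes so that $\eta\mathfrak R$ is $\sqrt n$ times smaller for the spectral update than for sign descent. By (1), the spectral update has a floor that is $\Omega(\sqrt n)$ times higher.

The construction uses the identity
$$\left\|aI_2+\begin{pmatrix}z_1&z_2\\ z_2&-z_1\end{pmatrix}\right\|_1=2\max\Big\{|a|,\sqrt{z_1^2+z_2^2}\Big\}.\tag{2}$$
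Faint noise of this form stops the update from responding to small values of $a$. We combine it with low-rank noise whose polar factor fluctuates in about $n^2$ directions, each with response of order $1/n$.

For the upper bound, the difficulty is that $J$ can be arbitrarily close to singular. However, $J$ controls both the trace and the antisymmetric part of $T(\zeta)^\top x$. The next lemma shows that these two controls suffice. Write $\operatorname{skew}(A)=(A-A^\top)/2$.

**Lemma 5.** *Let $U$ be any square-integrable random $n\times m$ matrix. Define quadratic forms on $\mathbb R^{n\times m}$ by*
$$X[x]=\mathbb E\langle U,x\rangle^2,\qquad \mathcal S_X[x]=\mathbb E\|\operatorname{skew}(U^\top x)\|_F^2 .$$
*If $M\succ0$ and $M\succeq X+4\mathcal S_X$, then $\operatorname{tr}(M^{-1}X)\le5n$.*

The assumption $M\succeq X$ alone gives only $nm$. Appendix D proves the lemma and part (a). Appendix E proves part (b).

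### 4.2 An Update with a Constant Loss Ratio

Split a batch of even size into halves with mean gradients $h_1$ and $h_2$. Put $h=(h_1+h_2)/2$ and $\tilde h=(h_1-h_2)/2$. The matrix $\tilde h$ is a signed batch average of the kind that defines $\mathfrak R$. Use the update
$$u=\operatorname{Re}\operatorname{polar}(h+i\tilde h).\tag{3}$$
These updates lie in $\mathcal U$ and include every orthogonal matrix, so their directional complexity is still $\mathfrak R$. Define $J$, $C$ and $\kappa$ as before, using (3) and $\Phi(g)=\mathbb E\|g+\zeta+i\tilde h\|_1$.

**Theorem 6.** *For the update (3), formula (1) holds, and $1/2\le\kappa\le4$ for every $n$ and every covariance. Moreover, $\langle x,Jx\rangle\ge\|x\|_1^2/(4\mathfrak R)$ for every $x$.*

Under the noise of Theorem 4(b), this lowers the floor by a factor of order $n$ at the same step size and batch size. The additional cost is complex arithmetic in the polar factor. The proof is in Appendix F.

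### 4.3 Scope

A factor $\log n$ separates the two parts of Theorem 4, and we do not know whether it is needed. All results concern additive Gaussian noise and the small-step limit. We do not treat momentum, Newton–Schulz approximations, or Adam's stored moments. In particular, the theorems do not cover the discrete-noise experiment of Rana et al. (2026) itself.

## Appendix A: Notation and Standard Facts

**Quadratic forms.** Write $M[x]=\langle x,Mx\rangle$. For $M\succ0$ and $X\succeq0$, the number $\operatorname{tr}(M^{-1}X)$ is the sum of $X[e]$ over any $M$-orthonormal basis. It does not increase when $M$ increases, or when both forms are restricted to a subspace. If $X\preceq aM$ and $V$ has codimension $d$, extending a basis of $V$ gives
$$\operatorname{tr}(M^{-1}X)\le ad+\operatorname{tr}\big((M|_V)^{-1}X|_V\big).\tag{4}$$

**Gaussian inequalities.** For a standard Gaussian vector and Lipschitz functions $a,b$,
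$$\mathbb E|a-\mathbb Ea|\le\sqrt{\pi/2}\;\mathbb E|\nabla a|,\qquad \operatorname{Cov}(a,b)\le\operatorname{Lip}(b)\,\mathbb E|\nabla a| .\tag{5}$$
The first is the $L^1$ Poincaré inequality (Pisier, 1986). The second follows from the identity $\operatorname{Cov}(a,b)=\int_0^1\mathbb E\langle\nabla a(z),\nabla b(z_t)\rangle\,dt$, where $z$ and $z_t$ have correlation $t$.

**The nuclear norm.** An unmarked matrix norm is the operator norm, and $|Y|=(Y^\top Y)^{1/2}$. At an invertible matrix $Y=V_1\operatorname{diag}(\lambda)V_2^\top$, the Hessian of the nuclear norm is
$$H_Y[x]=\sum_{i<j}\frac{(\tilde x_{ij}-\tilde x_{ji})^2}{\lambda_i+\lambda_j},\qquad\tilde x=V_1^\top xV_2 .\tag{6}$$
Second differences of a norm are nonnegative, so Fatou's lemma gives $J\succeq\mathbb EH_\zeta$ for the spectral update.

## Appendix B: The Loss Floor

**Positivity.** The number $J[x]$ is the integral of a positive density against the nonnegative measure $\partial_x^2\|\cdot\|_{\mathcal U}$. If it vanished for some $x\ne0$, the norm would be affine on every line parallel to $x$. This is impossible, so $J\succ0$.

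Gaussian integration by parts gives $\mathbb E[T(\zeta)\zeta^\top]=JS$. Taking traces gives $\mathfrak R=\operatorname{tr}(JS)$. The covariance of $T(\zeta)-J\zeta$ is $C-JSJ\succeq0$. Therefore
$$\operatorname{tr}(J^{-1}C)\ge\operatorname{tr}(JS)=\mathbb E\langle\zeta,T(\zeta)\rangle,\tag{7}$$
and $\kappa\ge1$.

**Moment bounds.** In the rest of this appendix, constants may depend on $F,\mathcal U,S$. Put the minimizer at $0$ and take $F_*=0$. With $g=\nabla F(\theta)$, we have $F\asymp|\theta|^2\asymp|g|^2$.

Gaussian averages of bounded functions have bounded derivatives of every order. Since $\Phi$ is even and convex, the update $u$ satisfies, for all $g$,
$$\mathbb Eu=Jg+O(|g|^2),\qquad \mathbb Euu^\top=C+O(|g|),\qquad\langle g,\mathbb Eu\rangle\ge c\min\{|g|^2,|g|\}.\tag{8}$$

Let $\Delta=F(\theta-\eta u)-F(\theta)$. Smoothness gives
$$\mathbb E\Delta\le-c\eta\min\{F,F^{1/2}\}+K\eta^2,\qquad\Delta^2\le K\eta^2(F+\eta^2).$$
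For small $\eta$, it follows that
$$\mathbb EF(\theta-\eta u)^2-F^2\le-c\eta\min\{F^2,F^{3/2}\}+K\eta^3 .$$
Summing shows that $\mathbb EF(\theta_m)=O(\sqrt m)$, and that the long-run average of $\mathbb E\min\{F^2,F^{3/2}\}$ is $O(\eta^2)$. For $\eta\le1$,
$$F^{3/2}\le\eta^{3/2}+\eta^{-1/2}\min\{F^2,F^{3/2}\}.$$
Hence the long-run averages of $\mathbb E|\theta_t|^3$ and $\mathbb E|\theta_t|$ are $O(\eta^{3/2})$ and $O(\eta^{1/2})$.

**The leading term.** Let $V(\theta)=\frac12\theta^\top J^{-1}\theta$. By (8) and $\langle\theta,g\rangle=2F+O(|\theta|^3)$,
$$\mathbb EV(\theta-\eta u)-V(\theta)=-2\eta F+\tfrac12\eta^2\operatorname{tr}(J^{-1}C)+O(\eta|\theta|^3+\eta^2|\theta|).$$
Average over $t<m$. The left side tends to zero, which proves (1). This argument uses only (8) and the boundedness of $u$. ∎

## Appendix C: Fluctuation and Response Bounds

### C.1 Proof of Theorem 2

Write $\zeta=\Lambda z$ with $z$ standard Gaussian, and put $N(z)=\|\Lambda z\|_{\mathcal U}$. The Lipschitz constant of $N$ is $\sigma=\max_{u\in\mathcal U}|\Lambda^\top u|$. Since $\mathbb E|\langle u,\zeta\rangle|\le\mathfrak R$ for $u\in\mathcal U$, we have $2\sigma\le\sqrt{2\pi}\,\mathfrak R$.

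Let $\phi$ be the convolution of $\|\cdot\|_{\mathcal U}$ with an even mollifier. It is smooth, even and convex, with $\nabla\phi\in\mathcal U$. Fix $x$ and set
$$\psi(z)=\phi(\Lambda z),\qquad f(z)=\langle x,\nabla\phi(\Lambda z)\rangle,\qquad j=\mathbb E\nabla^2\phi(\zeta)[x].$$
As the mollifier shrinks, $j\to J[x]$, and $f\to\langle x,T(\zeta)\rangle$ boundedly and almost surely.

For $Q\succeq0$, write $|v|_Q^2=v^\top Qv$. Since $\nabla^2\phi\succeq0$,
$$|\nabla f|_Q^2\le\nabla^2\phi(\zeta)[x]\;\operatorname{tr}(Q\nabla^2\psi).\tag{9}$$

Put $A=\mathbb E|f||\nabla f|$. The function $f|f|$ is odd, so (5) gives
$$\mathbb Ef^2\le\sqrt{2\pi}\,A,\qquad\mathbb Ef^2N\le\mathfrak R\,\mathbb Ef^2+2\sigma A\le2\sqrt{2\pi}\,\mathfrak RA .$$
We also have $\langle z,\nabla\psi\rangle\le N$ and $|\nabla\psi|\le\sigma$. Integration by parts gives
$$\mathbb Ef^2\Delta\psi=\mathbb Ef^2\langle z,\nabla\psi\rangle-2\mathbb Ef\langle\nabla f,\nabla\psi\rangle\le3\sqrt{2\pi}\,\mathfrak RA .$$
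By (9) with $Q=I$ and Cauchy–Schwarz, $A^2\le j\,\mathbb Ef^2\Delta\psi$. Thus $A\le3\sqrt{2\pi}\,\mathfrak Rj$ and $\mathbb Ef^2\le6\pi\mathfrak Rj$. Passing to the limit proves the theorem. ∎

### C.2 A stronger bound on rare events

For an event $\mathcal A$, write $C(\mathcal A)=\mathbb E[T(\zeta)T(\zeta)^\top\mathbf 1_{\mathcal A}]$.

**Lemma 7.** *Let $Q\succeq0$ with $\operatorname{tr}Q\le1$, and put $\beta=\max_{u\in\mathcal U}|\Lambda^\top u|_Q$. Then*
$$C(\{|z|_Q>3\})\preceq5\beta J+\|Q\|\,C .$$

*Proof.* Keep the notation of C.1. Put $s=|z|_Q$ and $\chi=\min\{1,(s-2)_+\}$, and define
$$V=\mathbb E\chi f^2s,\qquad A=\mathbb E\chi|f||\nabla f|_Q,\qquad D=2A+\|Q\|\,\mathbb Ef^2 .$$
On $\{s\ge2\}$ we have $\operatorname{div}(Qz/s)\le1/s\le s/4$ and $|Qz|^2\le\|Q\|s^2$. Hence
$$V=\mathbb E\operatorname{div}(\chi f^2Qz/s)\le V/4+D,$$
so $V\le4D/3$. A second integration by parts gives
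$$\mathbb E\chi f^2\operatorname{tr}(Q\nabla^2\psi)=\mathbb E\big\langle\chi f^2z-\nabla(\chi f^2),\,Q\nabla\psi\big\rangle\le\beta(V+D)\le\tfrac73\beta D .$$
By (9), $A^2\le\frac73\beta jD$. Thus $2A\le D/2+\frac{14}3\beta j$, and so $D\le\frac{28}3\beta j+2\|Q\|\,\mathbb Ef^2$. Finally,
$$\mathbb E[f^2\mathbf 1_{s>3}]\le V/3\le4D/9\le5\beta j+\|Q\|\,\mathbb Ef^2 .$$
Let the mollifier shrink. ∎

### C.3 Proof of Proposition 3

Put $\sigma_a^2=S[a]$. The one-dimensional Gaussian formulas give
$$\mathfrak R=\sqrt{\frac2\pi}\int\sigma_a\,d\mu,\qquad J[x]=\sqrt{\frac2\pi}\int\frac{\langle a,x\rangle^2}{\sigma_a}\,d\mu .$$
By Cauchy–Schwarz, $\|x\|_{\mathcal U}^2\le\frac\pi2\mathfrak RJ[x]$. For $u\in\mathcal U$, take $x=J^{-1}u$ and use $\langle u,x\rangle\le\|x\|_{\mathcal U}$. This gives $\langle u,J^{-1}u\rangle\le\frac\pi2\mathfrak R$. Averaging over $u=T(\zeta)$ proves $\kappa\le\pi/2$.

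For the box with half-widths $w_k$, the matrix $J$ is diagonal with entries $\sqrt{2/\pi}\,w_k/\sqrt{S_{kk}}$, and $C_{kk}=w_k^2$. This gives equality. ∎

## Appendix D: The Upper Bound for Spectral Updates

### D.1 Proof of Lemma 5

Identify $\mathbb R^{n\times m}$ with $\mathbb R^n\otimes\mathbb R^m$. Let $\operatorname{tr}_2$ be the partial trace over the second factor, and define the partial transpose by $X^\Gamma_{(i,k),(i',k')}=X_{(i,k'),(i',k)}$. Expanding $2\|\operatorname{skew}A\|_F^2=\|A\|_F^2-\operatorname{tr}A^2$ with $A=U^\top x$ gives
$$2\mathcal S_X=(\operatorname{tr}_2X)\otimes I-X^\Gamma .\tag{10}$$
Thus $\mathcal S_X$ is linear in $X$. Every positive semidefinite $X$ is the second moment of some $U$, so $0\preceq Y\preceq X$ implies $\mathcal S_Y\preceq\mathcal S_X$.

**A fixed point.** Fix $\delta>0$. For an $n\times n$ matrix $\rho\succeq\delta I$, put
$$L=\rho\otimes I,\qquad Y=X-X(X+L)^{-1}X=L-L(X+L)^{-1}L .$$
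Then $0\preceq Y\preceq X$ and $Y\preceq L$. The continuous map $\rho\mapsto\delta I+\operatorname{tr}_2Y$ preserves the compact convex set $\{\delta I\preceq\rho\preceq\delta I+\operatorname{tr}_2X\}$. By Brouwer's theorem it has a fixed point, which we use from now on.

The matrix $\tilde Y=L^{-1/2}YL^{-1/2}$ satisfies $0\preceq\tilde Y\preceq I$, and
$$\operatorname{tr}\big((X+L)^{-1}X\big)=\operatorname{tr}\tilde Y=\operatorname{tr}(\rho^{-1}\operatorname{tr}_2Y)\le n .\tag{11}$$

**An exceptional subspace.** Since $L$ acts only on the first factor, $\tilde Y^\Gamma=L^{-1/2}Y^\Gamma L^{-1/2}$. Partial transposition permutes matrix entries, so
$$\|\tilde Y^\Gamma\|_F^2=\|\tilde Y\|_F^2\le\operatorname{tr}\tilde Y\le n .$$
At most $4n$ eigenvalues of $\tilde Y^\Gamma$ can therefore exceed $1/2$. So $Y^\Gamma\preceq L/2$ on a subspace $V$ of codimension at most $4n$. On $V$, equation (10) and the fixed-point equation give
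$$M+2\delta I\succeq X+4\mathcal S_Y+2\delta I=X+2(L-Y^\Gamma)\succeq X+L .$$
Since $X\preceq M+2\delta I$ everywhere, (4) and (11) give
$$\operatorname{tr}\big((M+2\delta I)^{-1}X\big)\le4n+n .$$
Let $\delta\to0$. ∎

### D.2 Proof of Theorem 4(a)

The Hessian (6) controls the antisymmetric part only where the noise has bounded operator norm. Events on which the noise is large cannot be discarded, because $J^{-1}$ may also be large. We split these events into $O(\log n)$ classes. On each class, the noise is bounded outside a fixed subspace.

**Normalizing the noise.** The trace class has cotype 2 (Tomczak-Jaegermann, 1974). Together with the equivalence of Gaussian moments, this gives an absolute $K_0$ such that
$$\sum_k\|x_k\|_1^2\le K_0^2\Big(\mathbb E\Big\|\sum_kg_kx_k\Big\|_1\Big)^2$$
for all matrices $x_k$ and independent standard Gaussians $g_k$. By Jensen's inequality, $\sum_k\|\Lambda v_k\|_1^2\le K_0^2\mathfrak R^2$ whenever $\sum_kv_kv_k^\top\preceq I$. In other words, $\Lambda$ has 2-summing norm at most $K_0\mathfrak R$. The domination theorem of Pietsch (1967) then gives $\Pi\succ0$ with
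$$\|\Lambda v\|_1^2\le\Pi[v]\quad\text{for all }v,\qquad\operatorname{tr}\Pi\le K_0^2\mathfrak R^2 .$$

Rescale the noise so that $\operatorname{tr}\Pi=1$, and diagonalize $\Pi$. Then $1/K_0\le\mathfrak R\le1$, and
$$\zeta=\sum_iz_i\sqrt{t_i}\,W_i,\qquad\sum_it_i=1,\qquad\Big\|\sum_ia_iW_i\Big\|_1\le|a|\quad\text{for all }a.\tag{12}$$
By duality, $\sum_i\langle W_i,u\rangle^2\le1$ for $u\in\mathcal U$.

Put $R=(\sum_it_i^2W_i^\top W_i)^{1/2}$. Its trace is the nuclear norm of the matrix obtained by stacking the $t_iW_i$. Hence $\operatorname{tr}R\le\sum_it_i\|W_i\|_1\le1$.

**The events.** For $0<\tau\le1$, define
$$Q_\tau=\operatorname{diag}\big(\min\{t_i,\tau^2/t_i\}\big),\qquad\mathcal A_\tau=\{|z|_{Q_\tau}\le3\}.$$
These events increase as $\tau$ decreases. We have $\operatorname{tr}Q_\tau\le1$ and $\|Q_\tau\|\le\tau$, and the constant $\beta$ of Lemma 7 is at most $\tau$. Lemma 7 and Theorem 2 give
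$$C(\mathcal A_\tau^c)\preceq24\tau J .\tag{13}$$

Let $P_\tau$ be the spectral projection of $R$ onto $[0,\tau]$. Its range has codimension at most $1/\tau$. For a unit vector $w$ in that range, split (12) at $t_i=\tau$ to obtain
$$|\zeta w|\le\Big(\sum_{t_i\le\tau}t_iz_i^2\Big)^{1/2}+\Big(\sum_{t_i>\tau}\frac{z_i^2}{t_i}\Big)^{1/2}|Rw|\le2|z|_{Q_\tau}.$$
Thus $\|\zeta P_\tau\|\le6$ on $\mathcal A_\tau$.

**Curvature on each event.** For antisymmetric $\Omega$, formula (6) and Cauchy–Schwarz give
$$\langle\Omega,T(Y)^\top x\rangle^2\le H_Y[x]\operatorname{tr}(\Omega^\top|Y|\Omega).$$
For an orthogonal projection $P$, take $\Omega=P\operatorname{skew}(T(Y)^\top x)P$. Since $\|P|Y|P\|\le\|YP\|$,
$$\|P\operatorname{skew}(T(Y)^\top x)P\|_F^2\le\|YP\|\,H_Y[x].\tag{14}$$

**Summing the classes.** Put $\tau_\ell=2^{-\ell}$ for $0\le\ell\le\ell_*=\lceil\log_2n\rceil$. Let $\mathcal B_0=\mathcal A_1$ and $\mathcal B_\ell=\mathcal A_{\tau_\ell}\setminus\mathcal A_{\tau_{\ell-1}}$. By (13) and Theorem 2,
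$$C(\mathcal B_\ell)\preceq48\tau_\ell J .$$

Fix $\ell$ and put $P=P_{\tau_\ell}$. The subspace $V=\{x:x=xP\}$ has codimension at most $n/\tau_\ell$. Identify it with $\mathbb R^{n\times\operatorname{rank}P}$, and take $U=T(\zeta)P\,\mathbf 1_{\mathcal B_\ell}$ in Lemma 5.

Then $X=C(\mathcal B_\ell)|_V$, and (14) gives $\mathcal S_X\preceq6J|_V$. The lemma therefore applies with $M=72J|_V$. By (4),
$$\operatorname{tr}\big(J^{-1}C(\mathcal B_\ell)\big)\le48n+360n .$$
By (13), the remaining event $\mathcal A_{\tau_{\ell_*}}^c$ contributes at most $24\tau_{\ell_*}n^2\le24n$. Hence
$$\operatorname{tr}(J^{-1}C)\le408n(\ell_*+1)+24n .$$
Dividing by $\mathfrak R\ge1/K_0$ completes the proof. ∎

## Appendix E: The Lower Bound for Spectral Updates

### E.1 Perturbation estimates

Let $Y$ be invertible with least singular value $\sigma$. We use the two estimates
$$\|T(Y+E)-T(Y)\|\le2\|E\|/\sigma\qquad\text{if }\|E\|\le\sigma/2,\tag{15}$$
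$$\Big|\|Y+E\|_1-\|Y\|_1-\langle T(Y),E\rangle-\tfrac12H_Y[E]\Big|\le Kn\|E\|^{5/2}\sigma^{-3/2}\qquad\text{for all }E.\tag{16}$$

To prove them, let $\hat Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. The polar factor is the upper right block of $\operatorname{sgn}\hat Y$, and
$$\operatorname{sgn}(\hat Y+t\hat E)-\operatorname{sgn}\hat Y=\frac1\pi\int_{\mathbb R}\big[(\hat Y+t\hat E-iy)^{-1}-(\hat Y-iy)^{-1}\big]dy .$$
For complex $t$ with $|t|\|E\|\le\sigma/2$, the integrand has norm at most $2|t|\|E\|/(\sigma^2+y^2)$. This proves (15).

It also extends $\frac d{dt}\|Y+tE\|_1=\langle T(Y+tE),E\rangle$ holomorphically to that disc, with bound $2n\|E\|$. If $\|E\|\le\sigma/4$, Cauchy's estimates bound the left side of (16) by $Kn\|E\|^3/\sigma^2$. If $\|E\|>\sigma/4$, the triangle inequality and (6) bound it by $Kn\|E\|^2/\sigma$. Both cases imply (16).

### E.2 Proof of Theorem 4(b)

Since $\kappa\ge1$, it suffices to treat large $n=2(N+1)$.

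**The noise.** Write $\mathbb R^n=\mathbb R^2\otimes\mathbb R^{N+1}$, and fix a unit vector $e\in\mathbb R^{N+1}$. Take the following independent variables: standard Gaussians $z_0,z_1,z_2$; a vector $b\sim N(0,I_N/N)$ in $e^\perp$; and an $n\times n$ standard Gaussian matrix $Z$. Put
$$W=z_0ee^\top+eb^\top+be^\top,\qquad G=\begin{pmatrix}z_1&z_2\\ z_2&-z_1\end{pmatrix},\qquad r=\sqrt{z_1^2+z_2^2},$$
and define
$$\zeta_0=I_2\otimes W+\epsilon\,G\otimes I_{N+1},\qquad\zeta=\zeta_0+sZ,\qquad\epsilon=N^{-2},\quad s=N^{-13}.$$
This noise is centered Gaussian, with $s^2I\preceq S\preceq KI$. The triangle inequality gives $\mathfrak R\le K$.

For a unit vector $v\perp e$, put $x_v=I_2\otimes vv^\top$. Write $\hat b=b/|b|$. We show that every $x_v$ has response $O(1/N)$, while the update has a component of constant size along $x_{\hat b}$.

**The unperturbed matrix.** The event
$$\mathcal G=\{1/2\le|b|\le2,\ |z_0|\le\sqrt N,\ r\le\sqrt N\}$$
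fails with probability at most $Ke^{-cN}$. The matrix $W$ has one positive and one negative eigenvalue, with eigenvectors spanning the plane of $e$ and $\hat b$. Its other eigenvalues vanish. On $\mathcal G$, both nonzero eigenvalues have magnitude at least
$$\lambda_0=\frac1{4(|z_0|+2)}\ge2\epsilon r .$$
The least singular value of $\zeta_0$ is then $\epsilon r$. By (2), for sufficiently small $t$,
$$\|\zeta_0+tx_v\|_1=2(\lambda_{\max}-\lambda_{\min})(W+tvv^\top)+2(N-1)\epsilon r .\tag{17}$$
Each extreme eigenvalue is separated from the rest by at least $\lambda_0$. Second-order eigenvalue perturbation gives $H_{\zeta_0}[x_v]\le4\langle\hat b,v\rangle^2/\lambda_0$. Since $\mathbb E\langle\hat b,v\rangle^2=1/N$,
$$\mathbb E\big[H_{\zeta_0}[x_v]\mathbf 1_{\mathcal G}\big]\le K/N .\tag{18}$$

**The response.** Fix $v$, write $x=x_v$, and let $\varphi(t)=\Phi(tx)$. This function is even. The density $q$ of $\zeta$ satisfies
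$$q(y+tx)+q(y-tx)\ge2q(y)\exp\big(-t^2S^{-1}[x]/2\big),\qquad S^{-1}[x]\le2/s^2 .$$
Integrating against the nonnegative measure $\partial_x^2\|\cdot\|_1$ gives $\varphi''(t)\ge J[x]/3$ for $|t|\le s$. Therefore
$$J[x]\le6s^{-2}\,\mathbb Ed,\qquad d=\tfrac12\big(\|\zeta+sx\|_1+\|\zeta-sx\|_1\big)-\|\zeta\|_1 .$$

We always have $d\le2s$. On $\mathcal G$, apply (16) at $\zeta_0$ with $E=sZ$ and $E=sZ\pm sx$. This gives
$$d\le\tfrac12s^2H_{\zeta_0}[x]+Kns^{5/2}(\|Z\|+1)^{5/2}(\epsilon r)^{-3/2}.$$
Now $\mathbb Er^{-3/2}<\infty$ and $\mathbb E(\|Z\|+1)^{5/2}\le Kn^{5/4}$. With (18), we obtain, uniformly in $v$,
$$J[x_v]\le K\big(N^{-1}+s^{1/2}N^{21/4}+s^{-1}\exp(-cN)\big)\le K/N .\tag{19}$$

**The fluctuation.** For $v=\hat b$, the difference of eigenvalues in (17) is $\sqrt{(z_0-t)^2+4|b|^2}$. Differentiating at zero gives
$$\langle T(\zeta_0),x_{\hat b}\rangle=-\frac{2z_0}{\sqrt{z_0^2+4|b|^2}}\qquad\text{on }\mathcal G .$$
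The event $\mathcal G\cap\{|z_0|\ge1,\ r\ge1,\ \|Z\|\le n\}$ has probability at least $c$. On it, (15) gives
$$|\langle T(\zeta),x_{\hat b}\rangle|\ge\frac2{\sqrt{17}}-\frac{4sn}\epsilon\ge\frac14 .$$
By Cauchy–Schwarz and (19),
$$\operatorname{tr}(J^{-1}C)=\mathbb E\langle T(\zeta),J^{-1}T(\zeta)\rangle\ge\mathbb E\frac{\langle T(\zeta),x_{\hat b}\rangle^2}{J[x_{\hat b}]}\ge cN .$$
Since $\mathfrak R\le K$, we conclude that $\kappa\ge cn$. ∎

## Appendix F: The Complex Update

The matrix $\tilde h$ is an independent copy of $\zeta$. Hence the law of $\Xi=\zeta+i\tilde h$ is invariant under multiplication by any complex number $w$ of modulus one. Also,
$$\mathfrak R\le\Phi(0)=\mathbb E\|\Xi\|_1\le2\mathfrak R .$$
The update (3) is the gradient of $\|g+\Xi\|_1$ in the real variable $g$, so its mean is $\nabla\Phi(g)$. The function $\Phi$ is smooth, even and convex.

**The response.** For completeness, we prove the form of Haagerup's inequality that we need. Let $U$ and $V$ be unitary polar factors of $\Xi$ and $x$. For real $\lambda$, the matrix
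$$\Theta(w)=U\exp\Big(\frac\lambda2\big(wU^*V-\bar wV^*U\big)\Big)$$
is unitary. Its Fourier coefficients of orders $0$ and $1$ in $w$ are $a_0U$ and $a_1V$, where
$$a_0=1-\lambda^2/4+O(\lambda^4),\qquad a_1=\lambda/2+O(\lambda^3)$$
are deterministic.

Average the inequality $\|\Xi+twx\|_1\ge\operatorname{Re}\operatorname{tr}\big(\Theta(w)^*(\Xi+twx)\big)$ over $w$ and $\Xi$. This gives
$$\Phi(tx)\ge a_0\Phi(0)+a_1t\|x\|_1 .$$
Take $\lambda=t\|x\|_1/\Phi(0)$ and let $t\to0$. We obtain
$$J[x]\ge\frac{\|x\|_1^2}{2\Phi(0)}\ge\frac{\|x\|_1^2}{4\mathfrak R}.$$

**The loss floor.** In particular $J\succ0$, so (8) holds and Appendix B gives (1). As in C.3, every $u\in\mathcal U$ satisfies $\langle u,J^{-1}u\rangle\le4\mathfrak R$. Thus $\kappa\le4$.

The argument for (7) gives $\operatorname{tr}(J^{-1}C)\ge\mathbb E\langle\zeta,u\rangle$. By invariance under multiplication by $i$, the real and imaginary parts contribute equally to $\mathbb E\|\Xi\|_1$. Hence $\mathbb E\langle\zeta,u\rangle=\Phi(0)/2\ge\mathfrak R/2$, and $\kappa\ge1/2$. ∎

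## References

D. Carlson, V. Cevher, and L. Carin. Stochastic spectral descent for restricted Boltzmann machines. *AISTATS*, 2015.

X. Chen, B. Li, L. Wang, and P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

E. M. Compagnoni, T. Liu, R. Islamov, F. N. Proske, A. Orvieto, and A. Lucchi. Adaptive methods through the lens of SDEs: Theoretical insights on the role of noise. *ICLR*, 2025.

W. J. Davis, D. J. H. Garling, and N. Tomczak-Jaegermann. The complex convexity of quasi-normed linear spaces. *Journal of Functional Analysis*, 55, 1984.

A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Mathematical Journal*, 172, 2023.

K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

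D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

H. Naganuma, S. Gupta, Y. Briki, I. Mitliagkas, I. Rish, P. Raman, and H.-J. M. Shi. Adaptive batch sizes using non-Euclidean gradient noise scales for stochastic sign and spectral descent. *ICML*, 2026. arXiv:2602.03001.

E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, and C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.

G. C. Pflug. Stochastic minimization with constant step-size: Asymptotic laws. *SIAM Journal on Control and Optimization*, 24, 1986.

A. Pietsch. Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Mathematica*, 28, 1967.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, 1206, 1986.

B. T. Polyak and Ya. Z. Tsypkin. Optimal pseudogradient adaptation algorithms. *Automation and Remote Control*, 41, 1980.

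A. Rana, A. Das, M. More, and D. Gupta. Learning in the right directions: Algorithmically adjusted Rademacher complexity in deep neural networks. arXiv:2611.36586, 2026.

N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$ ($1\le p<\infty$). *Studia Mathematica*, 50, 1974.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019.

J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
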